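# A Hidden Gradient Flow in Derivative-Free Diffusion with a Running Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative-free iteration of Engquist, Ren and Yang in which the variance of a centered Gaussian step is set by the gap between the current objective value and the best value so far. Although the iteration has no drift, its scaling limit is gradient flow interrupted by jumps along level sets. The limit reaches the global minimum almost surely. We compute its exact exponential rate, which in two dimensions is the geometric mean of the Hessian eigenvalues. In higher dimensions it leaves a local well at an explicit rate that does not depend on the barrier. For a fixed step size, we determine which regularization schedules give global convergence.

**Keywords.** derivative-free optimization, adaptive diffusion, running minimum, gradient flow, Dirichlet-to-Neumann operator

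**AMS subject classifications.** 90C26, 90C56, 60J65, 60J45

## 1. Introduction

Noise in global optimization is traditionally added to a descent method and reduced over time [7], or reduced where the objective is small [3]. Engquist, Ren and Yang [4] showed that the descent term can be dropped. They proved that a driftless diffusion with coefficient $(f-f_{\min})^\beta+\varepsilon(t)$ concentrates at the global minimizer of $f$. Their theorem assumes that the optimal value $f_{\min}$ is known.

When it is not, they substitute the best value seen so far [4, Section 3.1]. On the unit torus $\mathbb T^d$, the resulting iteration is

$$
X_{n+1}=X_n+\sqrt{2\eta\,(G_n^\beta+\varepsilon_n)}\;\zeta_n,\qquad G_n=f(X_n)-M_n,\qquad M_n=\min_{k\le n}f(X_k). \tag{1.1}
$$

Here the $\zeta_n$ are independent standard normal vectors, $\eta>0$ is the step size, and $\varepsilon_n>0$ is nonincreasing. We take $d\ge2$ and $\beta>1$ throughout.

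In [4], $M_n$ serves as an estimate of a missing parameter. It also changes the dynamics, because the walker is slowest on a level set that its own motion pushes downward. We ask whether this feedback produces an equation of motion. *Does (1.1) follow a flow, as gradient descent does, and if so, what is its learning rate?*

We show that it does. The learning rate is

$$
\gamma_n=\frac{\beta\sin(\pi/\beta)}{\pi}\,\eta\,\varepsilon_n^{1-1/\beta}. \tag{1.2}
$$

For small $\eta$ and small constant $\varepsilon$, the iterate $X_{\lfloor t/\gamma\rfloor}$ approximates a Markov process $Y_t$ with generator

$$
\mathcal L\phi(x)=-\nabla f(x)\cdot\nabla\phi(x)-|\nabla f(x)|\,\Lambda_{f(x)}\phi(x), \tag{1.3}
$$

where $\Lambda_\ell$ is the Dirichlet-to-Neumann operator of $\{f>\ell\}$. The first term is gradient flow. The second generates jumps within the current level set, including jumps between different wells. Neither term depends on $\beta$.

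The jumps make the convergence global, and they also improve its rate. If $H$ is the Hessian at the global minimizer $x_*$, then almost surely

$$
|Y_t-x_*|=e^{-(\bar\lambda(H)+o(1))t},\qquad \bar\lambda(H):=\Big(\int_{\mathbb S^{d-1}}\frac{d\omega}{\omega^\top H\omega}\Big)^{-1}, \tag{1.4}
$$

where $d\omega$ is the uniform probability measure. The corresponding rate for gradient flow is the smallest eigenvalue of $H$.

The closest earlier work is [4] itself. It studies (1.1) numerically, proves convergence of the best value after independent uniform samples are added, and leaves the analysis with estimated $f_{\min}$ open. The later papers [5, 6] concern sampling, with a coefficient that is a fixed function of position.

Several of our ingredients are classical. Spitzer [15] obtained the Cauchy process by observing Brownian motion as it first reaches parallel lines, which is the linear case of our construction of $Y$. On a fixed boundary, the Dirichlet-to-Neumann operator generates the trace of reflected Brownian motion [9, 14]. Limits under concentrating speed measures go back to Stone [16]; see [1] for recent limits involving many fixed sticky interfaces. Our functions of a process and its running minimum are in the spirit of Azéma and Yor [2]. In optimization, the records of independent sampling underlie pure adaptive search [18]. Heavy-tailed jumps have been introduced deliberately in annealing [17], and they are known to make exit times insensitive to barrier heights [10]. In (1.1) such jumps arise from Gaussian steps. To our knowledge, the limit (1.3) and the rate (1.4) are new.

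Section 2 establishes the limit and its long-time behavior. Section 3 treats a fixed step size and shows, for $\beta>2$, that almost sure global convergence is equivalent to $\sum\gamma_n=\infty$. Section 4 compares the results with the gradient heuristic of [4], and Section 5 concludes.

## 2. Asymptotic Behavior via Brownian Records

We use the following assumptions.

- **A1.** The function $f\in C^2(\mathbb T^d)$ has finitely many critical points, and $X_0=x_0$ is not one of them.
- **A2.** The global minimizer $x_*$ is unique, and $H_*=\nabla^2f(x_*)$ is positive definite.

We write $\operatorname{osc}f=\max f-\min f$ and $L=\sup\|\nabla^2f\|$. The open ball of radius $r$ about $z$ is $\mathcal B_r(z)$. Standard stochastic calculus is used as in [13].

Let $B$ be Brownian motion on $\mathbb T^d$ with generator $\Delta$, started at $x_0$, with its usual filtration $(\mathcal F_s)$. Define

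$$
m_s=\min_{u\le s}f(B_u),\qquad A_s=\int_0^s\frac{-dm_u}{|\nabla f(B_u)|^2},\qquad \tau_t=\inf\{s:A_s>t\},\qquad Y_t=B_{\tau_t}. \tag{2.1}
$$

Thus $Y$ runs through the points at which $B$ sets a record. We realize the iteration on the same path by putting

$$
S_0=0,\qquad X_n=B_{S_n},\qquad S_{n+1}=S_n+\eta\,(G_n^\beta+\varepsilon_n). \tag{2.2}
$$

Since $S_{n+1}$ is $\mathcal F_{S_n}$-measurable, the strong Markov property shows that this sequence has exactly the law of (1.1).

**Theorem 2.1 (scaling limit).** *Assume A1, and let $\varepsilon_n\equiv\varepsilon$ and $\gamma_n\equiv\gamma$. Let $\eta\to0$ and $\varepsilon\to0$. If $\beta\le2$, require also that $\eta\,\varepsilon^{1-2/\beta}\log(1/(\eta\varepsilon))\to0$. Then, for every $t\ge0$,*

$$
X_{\lfloor t/\gamma\rfloor}\to Y_t\qquad\text{and}\qquad\sup_{v\le t}\big|M_{\lfloor v/\gamma\rfloor}-f(Y_v)\big|\to0
$$

*in probability.*

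For a regular value $\ell$, let $U_\ell=\{f>\ell\}$. Let $\mathcal H_\ell\phi$ be the harmonic function in $U_\ell$ that equals $\phi$ on the boundary. Its outward normal derivative is

$$
\Lambda_\ell\phi=-\frac{\nabla f}{|\nabla f|}\cdot\nabla\mathcal H_\ell\phi .
$$

**Theorem 2.2 (equation of motion).** *Under A1, $Y$ is a time-homogeneous Markov process with càdlàg paths. Almost surely,*

$$
f(Y_t)=f(x_0)-\int_0^t|\nabla f(Y_v)|^2\,dv\quad\text{for all }t,\qquad \lim_{t\to\infty}f(Y_t)=f_{\min}. \tag{2.3}
$$

*Suppose that $[a,f(x_0)]$ contains no critical value, and let $\sigma$ be the time at which $f(Y)$ reaches $a$. Then, for every $\phi\in C^2(\mathbb T^d)$,*

$$
\phi(Y_{t\wedge\sigma})-\int_0^{t\wedge\sigma}\mathcal L\phi(Y_v)\,dv
$$

*is a martingale.*

So $Y$ obeys the dissipation identity of gradient flow along every path, yet it is never trapped above the global minimum.

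**Theorem 2.3 (rates).** *Assume A1 and A2.*

*(i) Almost surely, $t^{-1}\log|Y_t-x_*|\to-\bar\lambda(H_*)$.*

*(ii) Let $d\ge3$, and let $z\ne x_*$ be a local minimizer with positive definite Hessian $H_z$. Let $V$ be any sufficiently small ball centered at $z$. As $x_0\to z$, the exit time of $Y$ from $V$ converges in law to an exponential variable of rate $(d-2)\bar\lambda(H_z)$.*

*(iii) If $d\ge3$ and all critical points are nondegenerate, then $\mathbb E f(Y_t)-f_{\min}\le Ce^{-ct}$, with $C,c>0$ depending on $f$ and $x_0$.*

**Corollary 2.4.** *Assume A1 and A2, and let $N_\delta=\min\{n:f(X_n)\le f_{\min}+\delta\}$. Take first the limit of Theorem 2.1 and then $\delta\to0$. Then*

$$
\frac{\gamma N_\delta}{\log(1/\delta)}\to\frac1{2\bar\lambda(H_*)}\qquad\text{in probability.}
$$

**Remark 2.5.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$. Clearly $\bar\lambda(H)>\lambda_d$ unless they are all equal. For $d=2$, direct integration gives $\bar\lambda(H)=\sqrt{\lambda_1\lambda_2}$.

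For $d\ge3$, let $\zeta$ be a standard normal vector. Its length and direction are independent, and $\mathbb E|\zeta|^{-2}=1/(d-2)$. Writing $1/y=\frac12\int_0^\infty e^{-sy/2}ds$, we get

$$
\frac1{(d-2)\bar\lambda(H)}=\mathbb E\frac1{\zeta^\top H\zeta}=\frac12\int_0^\infty\frac{ds}{\sqrt{\det(I+sH)}}. \tag{2.4}
$$

In an eigenbasis, $\zeta^\top H\zeta\ge\lambda_k(\zeta_1^2+\dots+\zeta_k^2)$. Hence

$$
\bar\lambda(H)\ge\max_{3\le k\le d}\frac{k-2}{d-2}\,\lambda_k .
$$

In high dimension, a few nearly flat directions therefore do not slow $Y$ down.

### 2.1. Preliminaries on the Limit Process

**Lemma 2.6.** *Under A1, the following hold.*

*(a) Almost surely, $B$ avoids the critical points, $A$ is finite and continuous, $A_\infty=\infty$, and $f(B_u)>m_u$ for almost every $u$.*

*(b) The process $Y$ is càdlàg and time-homogeneous Markov, $f(Y_t)=m_{\tau_t}$, and (2.3) holds.*

*(c) Almost surely $\tau_0=0$. For each fixed $t>0$, almost surely $\tau_{t-}=\tau_t$.*

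*Proof.* (a) Points are polar because $d\ge2$. Thus $|\nabla f(B)|$ is bounded below on bounded time intervals, and $A$ is finite and continuous. The measure $-dm$ is carried by the closed set $\{u:f(B_u)=m_u\}$. Since $|\nabla f|^2\le2L(f-f_{\min})$,

$$
A_s\ge\frac1{2L}\log\frac{f(x_0)-f_{\min}}{m_s-f_{\min}}.
$$

The path of $B$ is dense, so $m_s\to f_{\min}$ and $A_\infty=\infty$. The occupation formula for the semimartingale $f(B)-m$ gives $\int\mathbf 1_{\{f(B_u)=m_u\}}|\nabla f(B_u)|^2du=0$, which proves the last claim.

(b) The function $\tau$ is finite, increasing, right-continuous and unbounded. Each $\tau_t$ lies in the support of $dA$, so $f(Y_t)=m_{\tau_t}$. A change of variables gives

$$
f(x_0)-m_{\tau_t}=\int_0^{\tau_t}|\nabla f(B_u)|^2dA_u=\int_0^t|\nabla f(Y_v)|^2dv,
$$

and (2.3) follows. If $T$ is a finite stopping time with $f(B_T)=m_T$, then $A_{T+s}-A_T$ is the functional $A_s$ of the shifted path. Taking $T=\tau_t$ proves the Markov property.

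(c) At a noncritical point $x$, the set $\{f<f(x)\}$ contains a truncated open cone with vertex $x$. Brownian motion from $x$ enters it immediately, so $\tau_0=0$. For $t>0$, apply this after the stopping time $\tau_{t-}=\inf\{s:A_s\ge t\}$, which also lies in the support of $dA$. ∎

It is often convenient to use the level as the time variable. For $\ell>f_{\min}$ put

$$
T_\ell=\inf\{s:f(B_s)<\ell\},\qquad R_\ell=B_{T_\ell}.
$$

The processes $A$ and $m$ have the same intervals of constancy, so $\tau_t=T_{f(Y_t)}$. Together with (2.3), this gives

$$
Y_t=R_{f(Y_t)},\qquad t=\int_{f(Y_t)}^{f(x_0)}\frac{d\ell}{|\nabla f(R_\ell)|^2}. \tag{2.5}
$$

### 2.2. Proofs of Theorems 2.1 and 2.2

The main step is to compare the number of iterations with the clock $A$. We allow a varying $\varepsilon_n$ in the next two lemmas, since Section 3 uses them too.

Put $w=\varepsilon^{1/\beta}$ and $w_n=\varepsilon_n^{1/\beta}$. This is the width of the slow layer above the record. For $g\in\mathbb R$ define

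$$
Z_\varepsilon=\int_0^\infty\frac{dy}{y^\beta+\varepsilon},\qquad
\rho_\varepsilon(g)=\frac1{Z_\varepsilon(|g|^\beta+\varepsilon)},\qquad
\Psi_\varepsilon(g)=\int_0^g\!\!\int_y^\infty\rho_\varepsilon(y')\,dy'\,dy .
$$

We have $Z_\varepsilon=\frac{\pi}{\beta\sin(\pi/\beta)}w^{1-\beta}$, so $\gamma_n=\eta/Z_{\varepsilon_n}$. Moreover,

$$
\Psi_\varepsilon(g)=w\Psi_1(g/w),\qquad\Psi_\varepsilon'(0)=1,\qquad0<\Psi_\varepsilon'<2,\qquad-\Psi_\varepsilon''=\rho_\varepsilon\le1/w .
$$

Finally, $\Psi_1'(y)$ is comparable to $(1+|y|)^{1-\beta}$ for $y\ge-1$. In particular, $\Psi_1(\infty)<\infty$ when $\beta>2$.

Let $S_\infty=\lim S_n$. For $S_n\le u<S_{n+1}$, set $n(u)=n$ and $g_u=f(B_u)-M_n$. Define

$$
\Gamma_s=\int_0^{s\wedge S_\infty}\rho_{\varepsilon_{n(u)}}(g_u)\,du,\qquad
I_s=\int_0^{s\wedge S_\infty}\Psi'_{\varepsilon_{n(u)}}(g_u)\,d\big(f(B_u)\big).
$$

The relative oscillation during step $n$ is

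$$
\theta_n=\sup_{S_n\le u\le S_{n+1}}\frac{|f(B_u)-f(X_n)|}{G_n+w_n}.
$$

**Lemma 2.7.** *For $S_n\le s<S_{n+1}$,*

$$
M_n+\Psi_{\varepsilon_n}(g_s)=f(x_0)-\int_0^s|\nabla f(B_u)|^2d\Gamma_u+I_s+\sum_{k<n}(e_k-e_k'), \tag{2.6}
$$

*where $0\le e_k\le\min(1,\theta_k)(M_k-M_{k+1})$ and $e_k'\ge0$. If $\varepsilon_{k+1}=\varepsilon_k$, then $e_k'=0$. If $\beta>2$, then $e_k'\le\Psi_1(\infty)(w_k-w_{k+1})$.*

*Proof.* On each interval $[S_k,S_{k+1})$, Itô's formula produces the two integrals, since $d\langle f(B)\rangle_u=2|\nabla f(B_u)|^2du$. It remains to compute the jump of the left side at $S_{k+1}$.

Suppose that $b=M_k-M_{k+1}>0$. Then $G_{k+1}=0$. We put $e_k'=0$, and the jump is

$$
e_k=-b-\Psi_{\varepsilon_k}(-b)=\int_{-b}^0\big(\Psi'_{\varepsilon_k}(y)-1\big)dy\in\big[0,\ b\min(1,b/w_k)\big].
$$

Also $G_k+b\le\theta_k(G_k+w_k)$, so $b\le\theta_kw_k$ whenever $\theta_k\le1$.

If $b=0$, put $e_k=0$. The jump is $-e_k'$, where $e_k'=(\Psi_{\varepsilon_k}-\Psi_{\varepsilon_{k+1}})(G_{k+1})$. For $y=g/w\ge0$, concavity gives

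$$
\partial_w\big[w\Psi_1(g/w)\big]=\Psi_1(y)-y\Psi_1'(y)\in[0,\Psi_1(\infty)].
$$

This yields the bounds on $e_k'$. ∎

**Lemma 2.8.** *If $\theta_n\le1/4$, then $g_u\ge-w_n$ throughout step $n$, and*

$$
(1+2\theta_n)^{-\beta}\gamma_n\le\Gamma_{S_{n+1}}-\Gamma_{S_n}\le(1-2\theta_n)^{-\beta}\gamma_n. \tag{2.7}
$$

*There are almost surely finite variables $K_s$, nondecreasing in $s$ and depending only on $f$ and $B$, such that whenever $S_{n+1}\le s$,*

$$
\theta_n^2\le K_s\,\Phi(G_n+w_n),\qquad\Phi(y):=\eta\,y^{\beta-2}\log\big(e+\eta^{-1}y^{-\beta}\big). \tag{2.8}
$$

*Proof.* The first claim follows from $g_u\ge G_n-\theta_n(G_n+w_n)$. Next,

$$
|g_u-G_n|\le2\theta_n(G_n^\beta+w_n^\beta)^{1/\beta}.
$$

By the triangle inequality in $\ell^\beta$, the ratio $(|g_u|^\beta+\varepsilon_n)/(G_n^\beta+\varepsilon_n)$ lies between $(1-2\theta_n)^\beta$ and $(1+2\theta_n)^\beta$. Integrating $\rho_{\varepsilon_n}(g_u)$ over an interval of length $\eta(G_n^\beta+\varepsilon_n)$ gives (2.7).

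By Lévy's modulus of continuity, $|f(B_u)-f(B_v)|^2\le K_sh\log(e+1/h)$ for $u,v\le s$ with $|u-v|\le h$. Taking $h=\eta(G_n+w_n)^\beta$ gives (2.8). ∎

*Proof of Theorem 2.1.* Since $\varepsilon$ is constant, $S_\infty=\infty$. Fix $\bar s<\infty$. The mesh of $(S_n)$ is $O(\eta)$, so $M_{n(u)}\to m_u$ uniformly on $[0,\bar s]$.

We first check that $\theta^*=\max\{\theta_n:S_n\le\bar s\}$ tends to zero almost surely. The argument of $\Phi$ in (2.8) lies in $[w,\operatorname{osc}f+1]$. If $\beta>2$, then $\Phi=O(\eta\log(1/\eta))$ on this interval, uniformly in $\varepsilon$. If $\beta\le2$, then $\Phi$ is decreasing, and $\Phi(w)\to0$ by hypothesis. In both cases (2.8), with $s=\bar s+1$, gives $\theta^*\to0$.

Now consider the error terms in (2.6) for $s\le\bar s$.

- Eventually $-w\le g_s\le\operatorname{osc}f$. Since $\Psi_1(y)=o(y)$ as $y\to\infty$, we have $\Psi_\varepsilon(g_s)\to0$ uniformly.
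- We have $\sum e_k\le\theta^*\operatorname{osc}f\to0$ and $e_k'=0$.
- By Lemma 2.6(a), $g_u$ has a positive limit for almost every $u$. For these $u$, $\Psi_\varepsilon'(g_u)=\Psi_1'(g_u/w)\to0$. This integrand is bounded by $2$, so dominated convergence and Doob's inequality give $\sup_{s\le\bar s}|I_s|\to0$ in $L^2$.

Every sequence of parameters therefore has a subsequence along which, almost surely,

$$
\int_0^s|\nabla f(B_u)|^2d\Gamma_u\to f(x_0)-m_s\qquad\text{locally uniformly in }s.
$$

Along this subsequence, the measures $|\nabla f(B)|^2d\Gamma$ converge weakly to $-dm$ on each interval $[0,s]$. Integrating the continuous function $|\nabla f(B)|^{-2}$ gives $\Gamma_s\to A_s$. Since $\gamma\to0$, (2.7) then gives

$$
\gamma\,n(s)\to A_s\qquad\text{for every }s .
$$

We have $A_s<t$ for $s<\tau_{t-}$, and $A_s>t$ for $s>\tau_t$. Hence all limit points of $S_{\lfloor t/\gamma\rfloor}$ lie in $[\tau_{t-},\tau_t]$. By Lemma 2.6(c), $X_{\lfloor t/\gamma\rfloor}\to Y_t$ almost surely for each fixed $t$.

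The function $m$ is constant on $[\tau_{t-},\tau_t]$, so $M_{\lfloor t/\gamma\rfloor}\to f(Y_t)$ for every $t$. These functions of $t$ are monotone and their limit is continuous, so this convergence is locally uniform. The subsequence criterion now gives convergence in probability. ∎

*Proof of Theorem 2.2.* After Lemma 2.6, only the martingale statement remains. For $\ell\in[a,f(x_0)]$, put $v_\ell=\phi-\mathcal H_\ell\phi$. Then $v_\ell$ vanishes on $\partial U_\ell$, and both $v_\ell$ and $\Delta v_\ell=\Delta\phi$ are uniformly bounded. The boundaries are uniformly $C^2$. The interior and boundary estimates of [8, Section 8.11] therefore bound $v_\ell$ in $C^{1,1/2}(\overline{U_\ell})$, uniformly in $\ell$.

Let $\ell<\ell+h$ be two such levels. The function $v_\ell-v_{\ell+h}$ is harmonic in $U_{\ell+h}$ and is $O(h)$ on the boundary, hence everywhere. By interpolation with the $C^{1,1/2}$ bound, its gradient tends to zero uniformly as $h\to0$. In particular,

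$$
q(x):=\frac{\mathcal L\phi(x)}{|\nabla f(x)|^2}=-\frac{\nabla f(x)\cdot\nabla v_{f(x)}(x)}{|\nabla f(x)|^2}
$$

is continuous on $\{a\le f\le f(x_0)\}$.

Let $f(x)=\ell+h$. Integrate $\nabla v_\ell$ along the gradient line from the level $\ell$ to $x$. This gives, uniformly in $x$ and $\ell$,

$$
\mathbb E_x\phi(R_\ell)-\phi(x)=-v_\ell(x)=h\,q(x)+o(h).
$$

Sum this relation over a partition of the levels, using the strong Markov property, and let the mesh vanish. It follows that

$$
\phi(R_{f(x_0)-y})-\int_0^yq(R_{f(x_0)-y'})\,dy',\qquad0\le y\le f(x_0)-a,
$$

is a bounded right-continuous martingale for the filtration $(\mathcal F_{T_{f(x_0)-y}})$. By (2.5), $y(t)=f(x_0)-f(Y_{t\wedge\sigma})$ is a stopping time for this filtration, and $dy=|\nabla f(Y_t)|^2dt$ before $\sigma$. Optional sampling completes the proof. ∎

### 2.3. Proofs of Theorem 2.3 and Corollary 2.4

We first find where $B$ enters a small sublevel set. Normalize $f_{\min}=0$ and $x_*=0$. Let $E=\{y:\frac12y^\top H_*y\le1\}$, and let $\mu$ be the image of $d\omega$ under $\omega\mapsto\sqrt2H_*^{-1/2}\omega$.

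**Lemma 2.9.** *Under A2, for every bounded continuous $\psi$ on $\mathbb R^d$,*

$$
\lim_{b\to\infty}\ \limsup_{\ell\to0}\ \sup_{|x|\ge b\sqrt\ell}\Big|\mathbb E_x\psi(R_\ell/\sqrt\ell)-\int\psi\,d\mu\Big|=0 .
$$

*Proof.* Fix $\delta>0$. Consider first Brownian motion in $\mathbb R^d$, started on the sphere of radius $b$. By Lemma A.1, for large $b$ the mean of $\psi$ at the hitting point of $E$, given that $E$ is hit, is within $\delta$ of $\int\psi\,d\mu$.

For this $b$, the probability of hitting $E$ is bounded below. The probability that $E$ is first hit only after the sphere of radius $b'$ is reached tends to zero uniformly as $b'\to\infty$. We may therefore fix $b'$ and condition on hitting $E$ before that sphere, with total error at most $2\delta$.

For any $\iota>0$ and all small $\ell$, A2 gives

$$
(1-\iota)E\subset E_\ell:=\ell^{-1/2}\{f<\ell\}\subset(1+\iota)E .
$$

From the boundary of $(1+\iota)E$, Brownian motion reaches $(1-\iota)E$ before moving any prescribed positive distance, with probability tending uniformly to one as $\iota\to0$. For small $\ell$ we may thus replace $E$ by $E_\ell$, with total error at most $3\delta$.

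On the torus, divide the path into trials. A trial starts when the path reaches the sphere of radius $b\sqrt\ell$. It ends on entering $\{f<\ell\}$ or on reaching the sphere of radius $b'\sqrt\ell$. Almost surely some trial ends in the first way. By the strong Markov property and scaling, the law of $R_\ell/\sqrt\ell$ is a mixture of the conditional laws just considered. Its error is therefore at most $3\delta$. ∎

*Proof of Theorem 2.3(i).* Let $F=f/|\nabla f|^2$. By (2.5), for large $k$, the time that $Y$ takes to descend from level $e^{-k}$ to level $e^{-k-1}$ is

$$
\Xi_k=\int_k^{k+1}F(R_{e^{-v}})\,dv .
$$

On $\{f=\ell\}$ we have $F(x)=|H_*x/\sqrt\ell|^{-2}+o(1)$, uniformly as $\ell\to0$. In particular the $\Xi_k$ are uniformly bounded for large $k$. Moreover,

$$
\int|H_*y|^{-2}d\mu(y)=\int_{\mathbb S^{d-1}}\frac{d\omega}{2\,\omega^\top H_*\omega}=\frac1{2\bar\lambda(H_*)} .
$$

Put $\mathcal G_k=\mathcal F_{T_{e^{-k}}}$. For $v\ge k$ we have $|R_{e^{-(k-j)}}|\ge c\,e^{j/2}e^{-v/2}$. Apply Lemma 2.9 with a function $\psi$ equal to $|H_*y|^{-2}$ near $\partial E$. For every $\delta>0$ it provides an integer $j$ such that

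$$
\Big|\mathbb E[\Xi_k\mid\mathcal G_{k-j}]-\frac1{2\bar\lambda(H_*)}\Big|\le\delta\qquad\text{for all large }k.
$$

The variables $\Xi_k-\mathbb E[\Xi_k\mid\mathcal G_{k-j}]$ are bounded and $\mathcal G_{k+1}$-measurable. Along each residue class modulo $j+1$ they are martingale differences, so their averages tend to zero almost surely. Since $\delta$ is arbitrary, the averages of $\Xi_k$ tend to $1/(2\bar\lambda(H_*))$.

By monotonicity, $t^{-1}\log f(Y_t)\to-2\bar\lambda(H_*)$. The claim follows because $f(x)$ is comparable to $|x|^2$. ∎

Part (ii) rests on an exact law for quadratic functions.

**Lemma 2.10.** *Let $d\ge3$ and $Q(x)=\frac12x^\top Hx$ with $H$ positive definite. Define $m$ and $A$ by (2.1), using $Q$ and Brownian motion in $\mathbb R^d$. From every nonzero starting point, $A_\infty$ is exponential with rate $\kappa=(d-2)\bar\lambda(H)$.*

*Proof.* Let $p(x,\ell)$ be the probability that Brownian motion from $x$ ever hits $\{Q\le\ell\}$. It is harmonic in $x$ outside that set. By Lemma A.1, on $\{Q=\ell\}$ we have $p=1$ and $\partial_\ell p=\kappa/|\nabla Q|^2$. Hence the finite variation part of $p(B_s,m_s)$ is $-\kappa A_s$.

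For $\nu>0$, consider

$$
e^{-\nu A_s}\Big(1-\frac\nu{\kappa+\nu}\,p(B_s,m_s)\Big).
$$

Since $p(B_s,m_s)=1$ on the support of $dA$, its finite variation part has differential

$$
e^{-\nu A_s}\Big(-\frac{\nu\kappa}{\kappa+\nu}+\frac{\nu\kappa}{\kappa+\nu}\Big)dA_s=0 .
$$

It is therefore a bounded martingale, with initial value $\kappa/(\kappa+\nu)$. By transience, $p(B_s,m_s)\to0$. Thus $\mathbb Ee^{-\nu A_\infty}=\kappa/(\kappa+\nu)$. ∎

*Proof of Theorem 2.3(ii).* Choose $V$ so small that $f(x)-f(z)$ is comparable to $|x-z|^2$ on $\overline V$. Put $r=|x_0-z|$. Then $V\cap\{f\le f(x_0)\}\subset\mathcal B_{C_0r}(z)$ for some constant $C_0>1$. Fix $b>C_0$, and let $s_b$ be the exit time of $B$ from $\mathcal B_{br}(z)$. This ball lies in $V$ when $r$ is small.

By Lemma A.2, with probability at least $1-Cb^{2-d}$ the path avoids $\mathcal B_{C_0r}(z)$ during $[s_b,T_{f(z)}]$. On this event the exit time of $Y$ from $V$ equals $A_{s_b}$. Indeed, for $t<A_{s_b}$ we have $\tau_t<s_b$, so $Y_t\in V$. For $t=A_{s_b}$ we have $s_b\le\tau_t\le T_{f(z)}$ and $f(Y_t)\le f(x_0)$, so $Y_t\notin V$.

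The functional $A$ is unchanged if we rescale space by $r$ and Brownian time by $r^2$, and replace $f$ by

$$
f_r(y)=r^{-2}\big(f(z+ry)-f(z)\big).
$$

As $r\to0$, $f_r$ converges in $C^1$ on compact sets to $Q(y)=\frac12y^\top H_zy$. Pass to a subsequence along which $(x_0-z)/r$ converges, and couple the rescaled Brownian motions by translation. The limiting path avoids the origin. Therefore the running minima and the integrands in (2.1) converge locally uniformly. The exit times from the ball of radius $b$ also converge almost surely.

It follows that $A_{s_b}$ converges in law to the corresponding stopped functional for $Q$. As $b\to\infty$, that functional increases to the variable of Lemma 2.10. Its law does not depend on the subsequence. ∎

*Proof of Theorem 2.3(iii).* Let $\mathcal C$ be the critical set. Choose $\ell_0>0$ below $f(x_0)$ and below every positive critical value. Let $t_0$ be the time at which $f(Y)$ reaches $\ell_0$, and let $\varrho$ be the distance from $B([0,T_{\ell_0}])$ to $\mathcal C$. Nondegeneracy gives

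$$
|\nabla f(x)|^2\ge c\operatorname{dist}(x,\mathcal C)^2\ge c'\operatorname{dist}\big(f(x),f(\mathcal C)\big).
$$

Hence, by (2.5),

$$
t_0\le C\int_{\ell_0}^{f(x_0)}\frac{d\ell}{\varrho^2+\operatorname{dist}(\ell,f(\mathcal C))}\le C'\log(e+1/\varrho).
$$

Lemma A.2 gives $\mathbb P(\varrho<r)\le Cr^{d-2}$, so $t_0$ has an exponential tail. On $\{f\le\ell_0\}$ we have $|\nabla f|^2\ge cf$, so (2.3) gives $f(Y_t)\le\ell_0e^{-c(t-t_0)}$ for $t\ge t_0$. Splitting the expectation according to whether $t_0>t/2$ proves the claim. ∎

*Proof of Corollary 2.4.* The function $t\mapsto f(Y_t)$ is continuous and strictly decreasing. By Theorem 2.1, $\gamma N_\delta$ converges in probability to the time at which it reaches $f_{\min}+\delta$. By Theorem 2.3(i), this time is almost surely asymptotic to $\log(1/\delta)/(2\bar\lambda(H_*))$. ∎

## 3. Practical Generalization to a Fixed Step Size

In computations, $\eta$ is held fixed while $\varepsilon_n$ decreases. The numbers $\gamma_n$ still act as learning rates: the familiar condition $\sum\gamma_n=\infty$ from stochastic approximation is necessary and sufficient for almost sure global convergence. The extra uniform samples of [4, Proposition 3.1] are not needed.

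**Theorem 3.1.** *Assume A1. Let $\beta>2$, fix any $\eta>0$, and let $\varepsilon_n\downarrow0$.*

*(i) If $\sum\gamma_n=\infty$, then $M_n\to f_{\min}$ almost surely. If also $\beta\ge d/2$, then $N^{-1}\sum_{n<N}f(X_n)\to f_{\min}$ almost surely.*

*(ii) If $\sum\gamma_n<\infty$, then with positive probability $X_n$ converges to a noncritical point and $\lim M_n>f_{\min}$.*

For $\varepsilon_n=c(n+1)^{-\alpha}$, case (i) holds exactly when $\alpha\le\beta/(\beta-1)$. Its second conclusion implies that the fraction of iterates outside any neighborhood of the global minimizers tends to zero.

*Proof of (i).* Let $x_*$ be any global minimizer. The durations $S_{n+1}-S_n$ are at most $\bar h=\eta((\operatorname{osc}f)^\beta+\varepsilon_0)$.

*Step 1: $S_\infty=\infty$ almost surely.* Suppose that $S_\infty<\infty$. Then $G_n\to0$ by (2.2). Since $\beta>2$, (2.8) gives $\theta_n\to0$. By Lemma 2.7,

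$$
\int_0^{S_n}|\nabla f(B_u)|^2d\Gamma_u\le2\operatorname{osc}f+I_{S_n}.
$$

The process $I$ is continuous, and $|\nabla f(B)|$ is bounded below on $[0,S_\infty]$. Hence $\Gamma_{S_\infty}<\infty$. By (2.7), this contradicts $\sum\gamma_n=\infty$.

*Step 2: convergence of the record.* Fix $r>0$, and let $F_n$ be the event that $B$ meets $\overline{\mathcal B_r(x_*)}$ during $[S_n,S_{n+1}]$. By Step 1 and recurrence on the torus, infinitely many $F_n$ occur. The strong Markov property at the first such meeting gives

$$
\mathbb P\big(X_{n+1}\in\mathcal B_{2r}(x_*)\mid\mathcal F_{S_n}\big)\ge\mathbb P\Big(\sup_{u\le\bar h}|B_u-B_0|<r\Big)\,\mathbb P(F_n\mid\mathcal F_{S_n}).
$$

The first factor on the right is a positive constant. Two applications of the conditional Borel–Cantelli lemma show that $X_n\in\mathcal B_{2r}(x_*)$ infinitely often. Since $r$ is arbitrary, $M_n\to f_{\min}$.

*Step 3: convergence of the averages.* For $a>0$, call a time $u\ge\bar h$ *calm* if

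$$
|B_{u-v}-B_u|\le a\,v^{1/(2\beta)}\qquad\text{for all }0\le v\le\bar h .
$$

This event has probability $p_a>0$, because $1/(2\beta)<1/2$.

Let $u\in[S_n,S_{n+1})$ be calm, and put $h=S_{n+1}-S_n$. Since $G_n\le\frac L2|X_n-x_*|^2$,

$$
h\le C_1\big(|B_u-x_*|^{2\beta}+a^{2\beta}h+\varepsilon_n\big),
$$

with $C_1$ independent of $a$. Choose $a$ so that $C_1a^{2\beta}\le1/2$. For any $\varepsilon'>0$ there is then a finite $s_0$ such that, for large $N$,

$$
N=\int_0^{S_N}\frac{du}{S_{n(u)+1}-S_{n(u)}}\ge\frac1{2C_1}\int_{s_0}^{S_N}\frac{\mathbf 1_{\{u\text{ calm}\}}}{|B_u-x_*|^{2\beta}+\varepsilon'}\,du .
$$

Stationary Brownian motion on the torus is ergodic, and its position at a given time is independent of its increments. The ergodic theorem also applies from $x_0$, since $B_1$ has a density. Therefore

$$
\liminf_{N\to\infty}\frac N{S_N}\ge\frac{p_a}{2C_1}\int_{\mathbb T^d}\frac{dx}{|x-x_*|^{2\beta}+\varepsilon'} .
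$$

If $2\beta\ge d$, the right side diverges as $\varepsilon'\to0$. Thus $N^{-1}\sum_{n<N}G_n^\beta\le S_N/(\eta N)\to0$. Since $f(X_n)=M_n+G_n$, Jensen's inequality and Step 2 finish the proof. ∎

*Proof of (ii).* We first start the iteration at a noncritical point $x$, with the shifted schedule $(\varepsilon_{j+n})_{n\ge0}$. We claim that

$$
\mathbb P(S_\infty<\infty)\to1\qquad\text{as }j\to\infty. \tag{3.1}
$$

For $0<h<1$, let $\Omega_h$ be the event that

$$
K_2\Phi(y)\le\tfrac1{16}\quad\text{and}\quad\eta y^\beta\le1\qquad\text{for all }0<y\le h+\operatorname{osc}_{[0,h]}f(B).
$$

This event does not depend on $j$. Since $\beta>2$, its probability tends to one as $h\to0$.

Take $j$ so large that $w_j\le h$, and work on $\Omega_h\cap\{S_\infty>h\}$. Every step with $S_n\le h$ then has $S_{n+1}\le2$ and $\theta_n\le1/4$. Lemma 2.8 gives

$$
\Gamma_h\le2^\beta\sum_{n\ge j}\gamma_n,\qquad m_h\ge M_{n(h)}-w_j .
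$$

For $g\ge-w$ we have $\Psi_\varepsilon'(g)\le C(|g|+w)\rho_\varepsilon(g)$. Hence the drift and the quadratic variation of $I$ on $[0,h]$ are both bounded by $C\Gamma_h$. A continuous martingale $W$ with $W_0=0$ satisfies $\mathbb P(|W_h|>\delta,\ \langle W\rangle_h\le b)\le b/\delta^2$. So $I_h$, restricted to our event, tends to zero in probability as $j\to\infty$.

In (2.6), both $\Psi(g_h)$ and $\sum e_k'$ are at most $\Psi_1(\infty)w_j$, and $e_k\ge0$. We conclude that on our event

$$
f(x)-m_h\le Cw_j+C\sum_{n\ge j}\gamma_n+|I_h| .
$$

The left side is almost surely positive and does not depend on $j$. Therefore $\mathbb P(\Omega_h\cap\{S_\infty>h\})\to0$. Letting $h\to0$ proves (3.1).

Now return to the original iteration, and fix $\ell\in(f_{\min},f(x_0))$. For some $j\ge1$, the points $x\in\{f<\ell\}$ at which the probability in (3.1) exceeds $1/2$ form a set of positive measure. All transition densities are positive. So with positive probability $X_1,\dots,X_{j-1}$ lie in $\{f>\ell\}$ and $X_j$ lies in that set. In this case $G_j=0$, and the iteration continues exactly as the shifted one.

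Hence $S_\infty<\infty$ with positive probability. On that event $X_n\to B_{S_\infty}$ and $M_n\ge m_{S_\infty}$. By Lemma 2.6(a), the limit point is noncritical and $m_{S_\infty}>f_{\min}$. ∎

**Remark 3.2.** Steps 2 and 3 use only $\beta>1$, and Step 1 is immediate if $\sum\varepsilon_n=\infty$. Under that condition, part (i) holds for every $\beta>1$. This includes the schedule $10^{-3}n^{-0.6}$ tested in [4].

## 4. Revisiting the Gradient Heuristic in [4]

Engquist, Ren and Yang suggest that their method uses the gradient implicitly, because the Fokker–Planck equation can be rearranged to display a first-order term proportional to $\nabla f$ [4, Section 2]. When $f_{\min}$ is known, this is a statement about densities. The paths themselves are Brownian paths run at a variable speed, and $f$ is not monotone along them.

The running minimum turns the heuristic into a statement about paths. Most iterations are spent in a thin layer above the record, and that layer descends at speed $|\nabla f|^2$. There is no conflict with the steps being centered. The descent is balanced by rare long excursions above the layer. These take a vanishing fraction of the iterations, and their endpoints become the jumps of $Y$. For the same reason, the convergence of $X$ in Theorem 2.1 is stated at fixed times rather than uniformly.

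An excursion returns to the record level wherever Brownian motion happens to hit it. The values of $f$ above that level play no role, which explains why no barrier height appears in Theorem 2.3(ii). Near $x_*$, the jumps keep redistributing $Y$ over the level ellipsoid. They prevent the alignment with the flattest direction that slows gradient flow.

These rates are measured in flow time, and one unit of flow time costs $1/\gamma$ evaluations of $f$. They describe the dynamics of (1.1) and do not imply that it needs fewer evaluations than a gradient method.

## 5. Concluding Remarks

Replacing the optimal value by the running minimum turns adaptive diffusion into a descent method. Its limit combines gradient flow with jumps along level sets. Both its convergence rate and its escape rates are given by the Hessian average $\bar\lambda$, and its learning rate (1.2) also decides global convergence at a fixed step size.

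Several questions remain for fixed $\eta$. Theorem 3.1 controls the best value and the time averages, but not the distribution of the last iterate. We have not identified the limit $\varepsilon\to0$, in which a single large step can land well below the record. Finally, (1.4) suggests that $\gamma_n=c/n$ with small $c$ gives $M_n-f_{\min}=n^{-2c\bar\lambda(H_*)+o(1)}$. We have not proved this, as it requires an approximation that is uniform in time.

## Appendix A. Hitting Probabilities

We use the following classical result [12, Chapter 3]. Let $E\subset\mathbb R^d$, $d\ge2$, be a smooth compact convex body. As the starting point tends to infinity, the Brownian hitting distribution of $E$, conditioned on hitting, converges weakly to the normalized equilibrium measure of $E$. Its surface density is proportional to $|\nabla u|$. Here $u$ is a positive harmonic function outside $E$ that vanishes on $\partial E$, and is bounded if $d\ge3$ and of logarithmic growth if $d=2$.

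The potential of an ellipsoid is also classical; see [11] for $d=3$. We include the computation in the form we need.

**Lemma A.1.** *Let $Q(x)=\frac12x^\top Hx$ with $H$ positive definite. The normalized equilibrium measure of $\{Q\le\ell\}$ is the image of $d\omega$ under $\omega\mapsto\sqrt{2\ell}\,H^{-1/2}\omega$. If $d\ge3$, the hitting probability $p(x,\ell)$ is smooth on $\{Q(x)\ge\ell>0\}$, and*

$$
\partial_\ell p(x,\ell)=\frac{(d-2)\bar\lambda(H)}{|\nabla Q(x)|^2}\qquad\text{when }Q(x)=\ell .
$$

*Proof.* Diagonalize $H$ and put $a_i^2=2\ell/\lambda_i$. For $Q(x)\ge\ell$, define $\xi\ge0$ and $u$ by

$$
\sum_i\frac{x_i^2}{a_i^2+\xi}=1,\qquad u(x)=\int_0^{\xi}\prod_i(1+s/a_i^2)^{-1/2}\,ds .
$$

With $\Sigma=\sum_ix_i^2(a_i^2+\xi)^{-2}$, implicit differentiation gives

$$
|\nabla\xi|^2=\frac4\Sigma,\qquad\Delta\xi=\frac2\Sigma\sum_i\frac1{a_i^2+\xi}.
$$

Hence $\Delta u=0$, and $u$ has the required behavior at infinity. On the boundary, $|\nabla u|=4\ell/|\nabla Q|$. By the coarea formula, the surface measure with density $1/|\nabla Q|$ is, after normalization, the limit of the uniform measures on the shells $\{\ell\le Q\le\ell+h\}$. These are linear images of spherical shells, which proves the first claim.

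For $d\ge3$ we have $p=1-u/u(\infty)$, and (2.4) gives $u(\infty)=4\ell/((d-2)\bar\lambda(H))$. Differentiating the equation for $\xi$ in $\ell$, at $\xi=0$, gives $\partial_\ell u=\partial_\ell\xi=-4\ell/|\nabla Q|^2$. Since $u=0$ there, the formula follows. ∎

**Lemma A.2.** *Let $d\ge3$, let $z\in\mathbb T^d$, and let $O\subset\mathbb T^d$ be nonempty and open. There is a constant $C$ such that, for all $x\ne z$ and $r>0$,*

$$
\mathbb P_x\big(B\text{ hits }\mathcal B_r(z)\text{ before }O\big)\le C\,(r/|x-z|)^{d-2}.
$$

*Proof.* Let $\chi$ be a smooth probability density supported in $O$, and solve $-\Delta u=\delta_z-\chi$ on the torus. After a constant is added, $u$ is positive and comparable to $|x-z|^{2-d}$. The process $u(B)$, stopped on entering $O$, is a positive supermartingale. The maximal inequality gives the bound. ∎
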